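# Wide networks need an initial alignment to learn, with or without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Cornacchia, Hązła and Marquis asked whether gradient descent can learn a target that is negligibly correlated with the neurons at initialization. Their negative answer relies on symmetry: it requires a fully connected network, uniform Boolean inputs, and a target padded with dummy coordinates. We remove all three requirements for networks of sufficiently large polynomial width. The result covers convolutional, residual and attention networks of bounded depth, every data distribution, the square and logistic losses, and both the kernel and the mean-field scalings. With a stable step size and a weight decay matched to the initialization, noisy gradient descent weakly learns in polynomial time if and only if the initial alignment is noticeable. The main step shows that, under random labels, the joint law of all the hidden weights stays within bounded χ²-divergence of the Gaussian law, up to a negligible error, for a time exponential in a power of the width. As an application, we characterize the Boolean functions that a convolutional network with overlapping filters weakly learns.

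## 1 Introduction

Can size make up for a poor choice of architecture? Suppose that at initialization no neuron of a network is noticeably correlated with the target. Training still moves the weights, in a way that depends on the input distribution, and one might hope that a large network eventually drifts towards useful features. Following [AS20], the authors of [ACHM22] formalized this question through the *initial alignment* (INAL), the largest mean squared correlation between the target and a neuron at initialization. In our words, their question is:

> If the initial alignment is smaller than every inverse polynomial, must gradient descent fail to learn in polynomial time?

They proved that it must, for fully connected networks on uniform Boolean inputs, once the target is extended by dummy coordinates. Their argument replaces the target by its orbit under input permutations and shows that the orbit is hard to learn. This method was sharpened in [AB22]. It says nothing when the architecture or the data have few symmetries, as is the case for convolutional networks on images, the motivating example of [ACHM22]. That paper names other architectures as its most relevant open direction. It also leaves open non-uniform inputs, and targets with a trivial orbit such as the full parity.

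Without symmetry, the natural approach is to compare training with the *junk flow*, that is, training on random labels [AS20]. One must then show that the junk flow does not create an alignment. For the correlation loss the junk flow is a Gaussian random walk. This fact underlies the bound of [ACHK25] for general architectures, stated in terms of a gradient alignment, and the bound of [SS25] for fixed parities. For the square or logistic loss, the junk flow is a nonconvex training dynamics in its own right. Controlling it is the obstacle identified in [ACHK25], and [SS25] handles the square loss only for a single neuron. For models whose initial output is exactly zero, learning requires an edge of the tangent kernel [MKAS21]. The same paper constructs models with nonzero initial output for which this fails, so some hypothesis on the model is to be expected.

We control the junk flow of wide networks. Approximation by an infinite-width limit is not accurate enough for this purpose. Its error is an inverse power of the width, which is noticeable, and training can amplify a noticeable correlation. Divergence bounds come closer. For infinitely wide two-layer networks, [CCGZ20] bounds the divergence of one neuron from its initial law. For continuous Langevin dynamics on any model, [HWVSS25] bounds the divergence of all the parameters by the inverse temperature times the initial loss; see [TGHSS26] for an application to convergence. A bound of this size allows the probability of a rare event to grow by a factor $e^{\mathrm{poly}(n)}$. We can afford only a polynomial factor.

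Our strategy is to hide the output layer. The junk flow may move the hidden weights by many standard deviations, but the direction of the move depends on the output weights. Two independent samples of the output weights give nearly orthogonal directions. After averaging over the output layer, the move is therefore almost undetectable, much like a weak random spike in a Gaussian matrix [PWBM18]. We show that this remains true throughout training, although the layers become dependent.

## 2 Definitions and Theoretical Contributions

Let $(x,y)\sim\mathcal D$, where $x$ takes values in an arbitrary measurable space and $|y|\le1$. A target function is the case $y=f(x)$. We write $\langle y,g\rangle=\mathbb E[y\,g(x)]$ and $\|g\|_{\mathcal D}^2=\mathbb E\,g(x)^2$. Unmarked norms are Euclidean. A sequence is *noticeable* if it is $\Omega(n^{-c})$ for some $c$, and *negligible* if it is $O(n^{-c})$ for every $c$.

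Our class of architectures is modelled on tensor programs [Y19].

**Definition 1 (Network).** A network of width $m$ and size $k\ge2$ computes vectors $u_1,\dots,u_k\in\mathbb R^m$. Each vector $u$ is obtained from the input or from earlier vectors by one of four operations.

- *Embedding:* $u=W\xi(x)$, where $W$ has at most $m$ columns and $\xi$ is a fixed measurable map with $\|\xi(x)\|\le1$.
- *Linear map:* $u=Wu_i/\sqrt m$, where $W\in\mathbb R^{m\times m}$.
- *Activation:* $u=\sigma(u_i+b)$ coordinatewise, where the bias $b\in\mathbb R^m$ is not used in computing $u_i$. Either $\sigma=\mathrm{ReLU}$, or $\sigma\in C^2$ with $|\sigma(0)|,|\sigma'|,|\sigma''|\le k$.
- *Mixing:* $u=\sum_{i\in S}g_i(\Gamma)u_i$, where $\Gamma=(u_i\cdot u_j/m)_{i,j\in S}$. The $g_i$ are fixed $C^2$ functions on positive semidefinite matrices, bounded by $k$ together with their partial derivatives of order at most two.

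The depth $d$ is the length of the longest chain of operations. Matrices and biases may be shared between operations, and together they form the hidden weights $\psi$. With last hidden layer $h=u_k$, output weights $a\in\mathbb R^m$ and $\theta=(a,\psi)$, we set
$$N_\theta(x)=\frac{a\cdot h(\psi,x)}{\sqrt m},\qquad \mathrm{NN}_\theta=\alpha N_\theta,\qquad \alpha\in[1/m,1].$$

Mixing includes skip connections, average pooling, RMS normalization with a constant regularizer, and softmax attention with logits scaled by $1/m$. The class thus contains fully connected, convolutional, residual and transformer networks. The choice $\alpha=1$ is the kernel scaling. The choice $\alpha=m^{-1/2}$, with a learning rate proportional to $m$, is the mean-field or maximal-update scaling, in which features are learned [MMN18, YH21].

Derivatives are computed by backpropagation, with $\mathrm{ReLU}'(0)=0$. We write $\mu_s$ for the law of i.i.d. $\mathcal N(0,s^2)$ coordinates, in the dimension given by the context.

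**Definition 2 (Alignment).** Let $A(\psi)=\mathbb E[y\,h(\psi,x)]\in\mathbb R^m$ and
$$I(s)=\frac1m\,\mathbb E_{\psi\sim\mu_s}\|A(\psi)\|^2 .$$

Then $I(1)=\mathbb E_{\theta\sim\mu_1}\langle y,N_\theta\rangle^2$ is the quantity in the question of [AS20]. It is an average over the last hidden layer, so it is at most the INAL of [ACHM22], which is a maximum over all neurons.

**Definition 3 (Noisy GD and junk flow).** Let $\varphi$ be even and $C^1$, with $0\le\varphi'(z)\le z$ for $z\ge0$. Let $L(\theta)=\mathbb E[\varphi(\mathrm{NN}_\theta(x))-y\,\mathrm{NN}_\theta(x)]$. Noisy GD with learning rate $\gamma>0$, weight decay $\lambda\in[0,1/2]$ and noise level $\tau\in(0,1]$ is
$$\theta_{t+1}=(1-\lambda)\theta_t-\gamma\nabla L(\theta_t)+\tau Z_t,$$
where $\theta_0,Z_0,Z_1,\dots$ are independent with law $\mu_1$. The *junk flow* $\tilde\theta_t=(\tilde a_t,\tilde\psi_t)$ is the same process with $y$ replaced by $0$, or equivalently by an independent random sign.

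Up to terms not depending on $\theta$, the square loss corresponds to $\varphi(z)=z^2/2$. For $y=\pm1$, the logistic loss $\log(1+e^{-2yz})$ corresponds to $\varphi=\log\cosh$.

Without the gradient term, $\theta_t$ would have law $\mu_{s_t}$, where
$$s_0=1,\qquad s_{t+1}^2=(1-\lambda)^2s_t^2+\tau^2 .$$
The weight decay is *matched* if $\tau^2=2\lambda-\lambda^2$, so that $s_t=1$ for all $t$.

**Theorem 1 (Main theorem, informal).** *For every architecture of bounded depth in Definition 1, every data distribution and every inverse-polynomial noise level, the following holds at all sufficiently large polynomial widths. If the INAL is negligible, then noisy GD with a stable step size and matched weight decay does not weakly learn in any polynomial number of steps.*

**Remark 1.** The required width does not depend on the number of steps, which may be far larger than the number of parameters. All layers are trained, and the conclusion concerns the target itself rather than an extension.

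## 3 Formal Results

Throughout, $C$ is a sufficiently large constant depending only on the depth. We have not optimized any exponent.

**Definition 4 (Admissible run).** A run of $T$ steps is *admissible* if
$$\gamma\alpha^2\le k^{-C},\qquad \beta:=\frac{\gamma\alpha^2}{\tau^2}\le m^{1/40},\qquad \tfrac12\le s_t\le2\quad\text{for all }t\le T.$$
We then write $I_*=\max_{t\le T}I(s_t)$.

The first condition is stability: $\gamma\alpha^2$ is the step size in function space, and it may be a constant when $k$ is. The second compares the width with the inverse temperature $\beta$. The third holds for every $T$ under matched decay, in which case $I_*=I(1)$. Without weight decay it reads $T\tau^2\le3$, so the accumulated noise must not swamp the initialization.

**Theorem 2.** *Let $m\ge k^C$. For every distribution $\mathcal D$ and every admissible run,*
$$\mathrm{TV}\big((\theta_t)_{t\le T},(\tilde\theta_t)_{t\le T}\big)\le T\,m^3\,I_*^{1/8}+3T^2\exp(-m^{1/40}).$$

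The core of the proof is the following statement, in which the labels play no role.

**Theorem 3.** *Let $m\ge k^C$. For every admissible run and every $t\le T$, there is a probability measure $\nu_t$ such that*
$$\mathrm{TV}\big(\mathrm{law}(\tilde\psi_t),\nu_t\big)\le2t\exp(-m^{1/40}),\qquad \chi^2(\nu_t\,\|\,\mu_{s_t})\le1 .$$

For the corollaries, consider a sequence of distributions and networks of fixed depth with $\max(n,k^C)\le m\le\mathrm{poly}(n)$. A *polynomial run* is an admissible run with $T,1/\tau\le\mathrm{poly}(n)$. The prediction is $\vartheta(\mathrm{NN}_{\theta_T})$ for an odd measurable map $\vartheta:\mathbb R\to[-1,1]$, such as the sign or clipping to $[-1,1]$. As in [ACHM22], the run *weakly learns* if
$$g(n)=\big|\mathbb E\langle y,\vartheta(\mathrm{NN}_{\theta_T})\rangle\big|$$
is noticeable.

**Corollary 1.**

1. *If $I_*$ is negligible for a polynomial run, then so are $g(n)$ and $\mathbb E\min(1,\|A(\psi_T)\|)$. Thus neither the prediction nor any neuron of the last hidden layer becomes correlated with the target.*
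2. *Some polynomial run with matched decay weakly learns if and only if $I(1)$ is noticeable.*

We now specialize to $y=f(x)\in\{\pm1\}$ with $x$ uniform on $\{\pm1\}^n$, and write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Arrange the $n$ pixels on a cycle or a torus. Let the *windows* $R_1,\dots,R_n$ be the translates of a set of $r=O(\log n)$ pixels. Consider a convolutional layer followed by a fully connected layer:
$$u_i=\mathrm{ReLU}\Big(\frac{Wx_{R_i}}{\sqrt r}+b\Big),\qquad h=\mathrm{ReLU}\Big(\sum_{i=1}^n\frac{W_iu_i}{\sqrt{nm}}+b'\Big).\tag{1}$$
This network has size $3n+2$ and depth $5$. Let $\mathcal W_\ell(f)$ be the sum of $\hat f(S)^2$ over the sets $S$ that can be covered by $\ell$ windows.

**Corollary 2 (Convolutional networks).** *Some polynomial run with matched decay on the network (1) weakly learns $f$ if and only if $\mathcal W_\ell(f)$ is noticeable for some constant $\ell$.*

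**Corollary 3 (Fully connected first layer).** *Suppose that $x$ enters the network only through one embedding $Wx/\sqrt n$, with $W$ used nowhere else. If $\sum_{|S|\le\ell}\hat f(S)^2$ is negligible for every constant $\ell$, then no polynomial run weakly learns $f$.*

By [ACHM22, Proposition 1 and Corollary 2], the hypothesis on $f$ holds whenever its alignment with a single ReLU neuron, with i.i.d. $\mathcal N(0,1/n)$ weights and bias, is negligible. For admissible runs on wide networks, Corollary 3 therefore removes the extension from their theorem. It also covers the full parity, as they conjectured.

**Remark 2.** The symmetry bounds of [ACHM22, AB22], where they apply, allow narrow networks and arbitrary polynomial learning rates. Our theorems make no claim in those regimes.

## 4 Proof of Main Theorem

Set $G=m^{1/40}$ and $K=2G^5$. Since $m\ge2^C$, we may assume that $G$ exceeds any given constant. The junk flow can be written as
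$$\tilde\theta_{t+1}=(1-\lambda)\tilde\theta_t-\tau^2F(\tilde\theta_t)+\tau Z_t,\qquad F(\theta)=\beta\,\mathbb E_x[\varrho_\theta\nabla N_\theta],$$
where $\varrho_\theta=\varphi'(\alpha N_\theta)/\alpha$. The assumption on $\varphi$ gives, pointwise,
$$|\varrho_\theta|\le|N_\theta|,\qquad \varrho_\theta N_\theta\ge\varrho_\theta^2.\tag{2}$$
The *free process* $\bar\theta_t$ has the same initialization and noise, with $F$ replaced by $0$. Its law is $\mu_{s_t}$.

**Proof outline of Theorem 2.**

1. The junk flow stays near the free process, so its drift satisfies $\|F\|\le K$ (Propositions 1 and 2).
2. A bounded drift inflates the probabilities of rare events by at most $e^{O(K^2)}$, uniformly in time (Proposition 3).
3. This crude bound leaves enough randomness in the output weights, given the hidden weights, to make one step of the hidden weights very close to a free step (Proposition 4).
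4. The contraction of the free step absorbs the remaining error, which proves Theorem 3.
5. A small alignment makes the label part of the gradient small under the Gaussian law. Theorem 3 transfers this to the junk flow.

Let $\Omega(c)$ be the convex set where every weight matrix has operator norm at most $c\sqrt m$, and $a$ and every bias have norm at most $c\sqrt m$. We write $\psi\in\Omega(c)$ for the conditions on $\psi$ alone, and put $\Omega=\Omega(10)$. The standard bound on Gaussian operator norms gives, for $s\le2$,
$$\mu_s(\Omega(6)^c)\le(k+1)e^{-m/2}.\tag{3}$$

The architecture enters only through the following estimates, proved in Appendix A. They are of a type familiar from the theory of wide networks [ALS19, LZB20].

**Proposition 1.** *There is $B\le G$ with $2B^2\le k^C$ such that the following hold for all $s\in[1/2,2]$.*

*(a) On $\Omega$, for every $x$, we have $\|h\|\le B\sqrt m$, $\|D_\psi h\|_{\rm op}\le B$ and $\|\nabla N_\theta\|\le B$.*

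*(b) Call $\bar\theta$ regular if $\|N_{\bar\theta}\|_{\mathcal D}\le G$ and every $\theta$ with $\|\theta-\bar\theta\|\le G^2$ lies in $\Omega$ and satisfies*
$$\|N_\theta-N_{\bar\theta}-\nabla N_\theta\cdot(\theta-\bar\theta)\|_{\mathcal D}\le G .$$
*Then $\bar\theta\sim\mu_s$ is regular with probability at least $1-e^{-G}$.*

*(c) For every $x$, every coordinate vector $e_i$ and every $\delta\in[0,1]$,*
$$\mathbb E_{\psi\sim\mu_s}\big[\mathbf 1_{\psi\in\Omega(6)}\|\partial_ih(\psi+\delta e_i,x)-\partial_ih(\psi,x)\|\big]\le m^2\delta .$$

**Proposition 2.** *If $\bar\theta_0,\dots,\bar\theta_t$ are regular, then $\tilde\theta_j\in\Omega$ and $\|F(\tilde\theta_j)\|\le K$ for all $j\le t$.*

Let $\hat F(\theta)=F(\theta)$ if $\theta\in\Omega$ and $\|F(\theta)\|\le K$, and let $\hat F(\theta)=0$ otherwise. Let $\hat\theta_t=(\hat a_t,\hat\psi_t)$ be the process driven by $\hat F$, with the same initialization and noise. Propositions 1(b) and 2 give
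$$\Pr[\hat\theta_t\ne\tilde\theta_t]\le te^{-G},\qquad \Pr[\tilde\theta_t\notin\Omega]\le(t+1)e^{-G}.\tag{4}$$

**Proposition 3.** *For every measurable set $U$ and every $t\le T$,*
$$\Pr[\hat\theta_t\in U]\le e^{81K^2}\mu_{s_t}(U)^{1/2}.$$

Let $P(\psi,\cdot)=\mathcal N((1-\lambda)\psi,\tau^2\mathrm{Id})$ be the free transition kernel on the hidden weights.

**Proposition 4.** *For every $t<T$ there is a Markov kernel $Q_t$ such that*
$$\mathrm{TV}\big(\mathrm{law}(\hat\psi_{t+1}),\mathrm{law}(\hat\psi_t)Q_t\big)\le e^{-G},\qquad \sup_\psi\chi^2\big(Q_t(\psi,\cdot)\,\|\,P(\psi,\cdot)\big)\le\frac{\tau^2}{32}.$$

### 4.1 Proof of Proposition 2

Put $\Delta_j=\tilde\theta_j-\bar\theta_j$ and $\eta=\gamma\alpha^2=\beta\tau^2$. Then $\Delta_0=0$ and
$$\Delta_{j+1}=(1-\lambda)\Delta_j-\tau^2F(\tilde\theta_j).$$
We show by induction that $\|\Delta_j\|^2\le8G^3s_j^2$.

This bound is at most $G^4$, so the regularity of $\bar\theta_j$ applies to $\theta=\tilde\theta_j$. It gives $\theta\in\Omega$ and $\|\nabla N_\theta\cdot\Delta_j-N_\theta\|_{\mathcal D}\le2G$. Write $z=\|\varrho_\theta\|_{\mathcal D}$. By (2) and $\eta B^2\le1/2$,
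$$\tau^2F(\theta)\cdot\Delta_j\ge\eta(z^2-2Gz),\qquad \|\tau^2F(\theta)\|^2\le\eta^2B^2z^2\le\eta z^2/2 .$$
Since $1\le2(1-\lambda)\le2$, it follows that
$$\|\Delta_{j+1}\|^2\le(1-\lambda)^2\|\Delta_j\|^2+\eta\,(4Gz-z^2/2)\le(1-\lambda)^2\|\Delta_j\|^2+8G^3\tau^2 .$$
The recursion for $s_j^2$ completes the induction.

Finally, $z\le\|N_\theta\|_{\mathcal D}\le G+BG^2\le2G^3$. Hence $\|F(\theta)\|\le\beta Bz\le K$. ∎

### 4.2 Proof of Proposition 3

We spread the whole displacement over the last $\lceil\tau^{-2}\rceil$ steps and change measure there. Similar shifts appear in [ATW06, FMTT18]. The case $t=0$ is trivial.

Now let $\Delta_j=\hat\theta_j-\bar\theta_j$. Since $\|\hat F\|\le K$,
$$\|\Delta_j\|\le K\tau^2\sum_{i<j}(1-\lambda)^i\le2K\tau^2\sum_{i<j}(1-\lambda)^{2i}\le2Ks_j^2\le8K .$$
Let $w=\min(t,\lceil\tau^{-2}\rceil)$. Put $v_j=0$ for $j<t-w$, and
$$v_j=\frac{(1-\lambda)^{j+1-t+w}}{w\tau}\,\Delta_{t-w}-\tau\hat F(\hat\theta_j)\qquad(t-w\le j<t).$$
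Each $v_j$ is determined by $\theta_0,Z_0,\dots,Z_{j-1}$, and
$$\hat\theta_t=(1-\lambda)^t\theta_0+\tau\sum_{j<t}(1-\lambda)^{t-1-j}(Z_j+v_j).$$
Either $\Delta_{t-w}=0$ or $1/(w\tau)\le\tau$. Therefore $\|v_j\|\le9K\tau$, and $w\le2\tau^{-2}$ gives $\sum_j\|v_j\|^2\le162K^2$.

Let $M=\exp(-\sum_jv_j\cdot Z_j-\frac12\sum_j\|v_j\|^2)$. Under the measure with density $M$, the vectors $\theta_0$ and $Z_j+v_j$ are independent standard Gaussians, so $\hat\theta_t\sim\mu_{s_t}$. Also $\mathbb E M^{-1}\le e^{162K^2}$, because $\exp(\sum_jv_j\cdot Z_j-\frac12\sum_j\|v_j\|^2)$ has mean one. By Cauchy–Schwarz,
$$\Pr[\hat\theta_t\in U]\le\mathbb E[M\mathbf 1_{\hat\theta_t\in U}]^{1/2}\,\mathbb E[M^{-1}]^{1/2}\le e^{81K^2}\mu_{s_t}(U)^{1/2}.\qquad∎$$

### 4.3 Proof of Proposition 4

*Construction of the kernel.* Let $p(a,\psi)$ and $q(\psi)$ be the densities of $\hat\theta_t$ and $\hat\psi_t$ with respect to $\mu_{s_t}$. Define
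$$U=\{(a,\psi):p(a,\psi)\le e^{200K^2},\ q(\psi)\ge e^{-200K^2}\}.$$
Markov's inequality gives $\mu_{s_t}(p>e^{200K^2})\le e^{-200K^2}$. By Proposition 3,
$$\Pr[\hat\theta_t\notin U]\le e^{81K^2-100K^2}+e^{-200K^2}\le e^{-G}.$$
Let $\pi_\psi$ be the law of $\hat a_t$ given $\hat\psi_t=\psi$. On $U$, its density $p/q$ with respect to the Gaussian law is at most $e^{400K^2}$.

Let $V(a,\psi)$ be the $\psi$-component of $\mathbf 1_U\hat F$. Define $Q_t(\psi,\cdot)$ as the law of
$$(1-\lambda)\psi-\tau^2V(a,\psi)+\tau Z,\qquad a\sim\pi_\psi,\quad Z\sim\mu_1\text{ independent}.$$
Where $\pi_\psi$ is undefined, take $Q_t=P$. This step differs from the actual step of $\hat\psi_t$ only when $\hat\theta_t\notin U$, which proves the first claim.

*The divergence.* Fix $\psi$ and write $V(a)=V(a,\psi)$. If $\psi\notin\Omega$ then $V=0$, so assume $\psi\in\Omega$. Squaring the Gaussian likelihood ratio and integrating, as in the second-moment method of [IS03], gives
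$$\chi^2\big(Q_t(\psi,\cdot)\,\|\,P(\psi,\cdot)\big)=\mathbb E\big[e^{\tau^2V(a)\cdot V(a')}-1\big],\tag{5}$$
where $a,a'\sim\pi_\psi$ are independent. Fix $a'$ and put $v=V(a')$, so that $\|v\|\le K$. By (2) and Cauchy–Schwarz,
$$|V(a)\cdot v|\le\frac\beta m\,\|a\cdot h\|_{\mathcal D}\,\|a\cdot(D_\psi h)v\|_{\mathcal D}.\tag{6}$$

Suppose first that $a\sim\mu_{s_t}$. For any map $\zeta$ with $\|\zeta(x)\|\le R$ for all $x$, Jensen's inequality gives
$$\mathbb E_a\exp\big(\|a\cdot\zeta\|_{\mathcal D}^2/(16R^2)\big)\le\sqrt2 .$$
Apply this to $\zeta=h$ with $R=B\sqrt m$, and to $\zeta=(D_\psi h)v$ with $R=BK$. Except with probability $3e^{-407K^2}$, the right side of (6) is at most
$$\frac{16\cdot407K^2\cdot\beta B^2K}{\sqrt m}=O\Big(\frac{G^{18}}{G^{20}}\Big)\le\frac1{100}.$$

Now return to $a\sim\pi_\psi$. Since $V$ vanishes outside $U$, the density bound yields
$$\pi_\psi\big(V(a)\cdot v>1/100\big)\le3e^{400K^2-407K^2}=3e^{-7K^2}.$$
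We always have $V(a)\cdot v\le K^2$. Also $e^{\tau^2c}-1\le\tau^2(e^c-1)$ for $c\ge0$, by convexity. So (5) is at most
$$\tau^2\big(e^{1/100}-1+3e^{-6K^2}\big)\le\tau^2/32.\qquad∎$$

### 4.4 Proof of Theorem 3

Set $\nu_0=\mu_1$ and $\nu_{t+1}=\nu_tQ_t$. Markov kernels contract total variation, so the first bound follows from Proposition 4 and (4).

We prove the second bound by induction. Suppose that $\nu_t$ has density $p$ with respect to $\mu_{s_t}$ and that $\|p-1\|_2\le1$, so $\|p\|_2\le\sqrt2$. Let $\phi$ be a bounded function with mean $0$ and variance $1$ under $\mu_{s_{t+1}}$. By duality, it suffices to show that $\int\phi\,d\nu_{t+1}\le1$.

The function $P\phi$ has mean zero under $\mu_{s_t}$. By the Hermite expansion, its norm $\rho$ in $L^2(\mu_{s_t})$ is at most the correlation of one free step:
$$\rho\le\sqrt{1-\tau^2/s_{t+1}^2}\le1-\tau^2/8 .$$
Put $\epsilon^2=\tau^2/32$, so that $2\epsilon\le\sqrt{1-\rho}$. Proposition 4 and Cauchy–Schwarz give, pointwise,
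$$Q_t\phi\le P\phi+\epsilon\sqrt{P(\phi^2)-(P\phi)^2}.$$
The square root has norm $\sqrt{1-\rho^2}$ in $L^2(\mu_{s_t})$. Integrating against $\nu_t$, we obtain
$$\int\phi\,d\nu_{t+1}\le\rho\,\|p-1\|_2+\epsilon\sqrt{1-\rho^2}\,\|p\|_2\le\rho+2\epsilon\sqrt{1-\rho}\le1.\qquad∎$$

In particular, every measurable $Y$ with values in $[0,1]$ satisfies
$$\mathbb E\,Y(\tilde\psi_t)\le\big(2\,\mathbb E_{\mu_{s_t}}Y^2\big)^{1/2}+2te^{-G}.\tag{7}$$

### 4.5 Proof of Theorem 2

We may assume $I_*\le1$. Let $H(\theta)=\langle y,N_\theta\rangle=a\cdot A(\psi)/\sqrt m$. From a common point $\theta$, one step of noisy GD and one step of the junk flow are Gaussians with covariance $\tau^2\mathrm{Id}$, whose means differ by $\gamma\alpha\nabla H(\theta)$. We have $\gamma\alpha/\tau=\beta\tau/\alpha\le Gm$. Coupling the two processes step by step gives
$$\mathrm{TV}\le\sum_{t<T}\mathbb E\min\big(1,Gm\|\nabla H(\tilde\theta_t)\|\big).\tag{8}$$
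On $\Omega$, the gradient is bounded by a function of the hidden weights alone:
$$\|\nabla H(\theta)\|\le X(\psi):=\|A(\psi)\|+10\sum_i\|\partial_iA(\psi)\|.$$

Fix $t$ and take expectations over $\psi\sim\mu_{s_t}$. Then $\mathbb E\|A(\psi)\|\le\sqrt{mI_*}$. For $\delta\in(0,1]$, Cauchy–Schwarz applied to the likelihood ratio of a Gaussian shift gives
$$\mathbb E\|A(\psi+\delta e_i)\|\le e^{\delta^2/(2s_t^2)}\sqrt{mI_*}\le8\sqrt{mI_*}.$$
Compare $\partial_iA$ with its difference quotient using Proposition 1(c):
$$\mathbb E\big[\mathbf 1_{\Omega(6)}\|\partial_iA\|\big]\le9\sqrt{mI_*}/\delta+m^2\delta .$$
Take $\delta=I_*^{1/4}$, or let $\delta\to0$ if $I_*=0$. There are at most $km^2$ coordinates, so $\mathbb E[\mathbf 1_{\Omega(6)}X]\le21km^4I_*^{1/4}$. With (3), the function $Y=\min(1,GmX)$ satisfies
$$2\,\mathbb E\,Y^2\le2\,\mathbb E\,Y\le m^6I_*^{1/4}+e^{-2G}.$$
By (7) and (4), the $t$-th term of (8) is at most $m^3I_*^{1/8}+(3t+2)e^{-G}$. Summing over $t<T$ proves the theorem. ∎

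The corollaries are proved in Appendices B and C.

## 5 Conclusion and Future Work

For wide networks trained with stable steps and matched weight decay, weak learnability is decided at initialization, by a quantity that can be estimated from labelled samples. No symmetry of the architecture or of the data is involved.

Several regimes remain outside the proof. One is SGD with small batches and no injected noise. Another is training without weight decay after the noise has swamped the initialization. We also do not treat growing depth, or attention logits scaled by $1/\sqrt m$. Finally, it would be useful to find the largest exponent that can replace $1/40$ in the condition on $\beta$, since it marks the point where training on random labels starts to leave a detectable trace in the hidden weights.

## A Proof of Proposition 1

We write $\kappa$ for a bound of the form $k^{O_d(1)}$, which may change from line to line. By the choice of $C$, every such bound is at most $\sqrt G$.

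The fundamental theorem of calculus holds for backpropagated derivatives along every segment. Indeed, a Lipschitz function $z(t)$ has $z'=0$ almost everywhere on $\{z=0\}$, so the chain rule for $\mathrm{ReLU}(z(t))$ holds almost everywhere.

**Part (a).** Let $J_j$ be the Jacobian of the $j$-th operation with respect to $\psi$ and the earlier vectors. On $\Omega$, induction on the depth gives $\|u_j\|\le\kappa\sqrt m$ and $\|J_j\|_{\rm op}\le\kappa$. This is immediate for embeddings and activations. For a linear map, the differential is $(\dot Wu_i+W\dot u_i)/\sqrt m$. For mixing, the entries of $\Gamma$ have gradients of norm at most $\kappa/\sqrt m$, which offsets the norms of the $u_i$.

By the chain rule, each $u_j$ has derivative of norm at most $\kappa$ in $\psi$, and so is $\kappa$-Lipschitz on $\Omega$. Since $\nabla N_\theta=(h,(D_\psi h)^\top a)/\sqrt m$, part (a) follows. The same induction gives, for all $\theta$ and $x$,
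$$\|h\|,\ |N_\theta|,\ \|\nabla N_\theta\|\le\big(m(1+\|\theta\|)\big)^{O_d(1)}.\tag{9}$$

**A perturbation identity.** Fix $x$, two points $\psi,\bar\psi\in\Omega$, and a unit direction $w$. Bars denote evaluation at $\bar\psi$. The derivatives in direction $w$ obey the linear recursion $\dot u_j=J_j(w,(\dot u_i)_{i<j})$. Subtracting the recursions at the two points gives
$$D_\psi h(\psi)w-D_\psi h(\bar\psi)w=\sum_jM_jE_j,\qquad E_j=(J_j-\bar J_j)\big(w,(\dot u_i)_{i<j}\big).\tag{10}$$
Here $M_j$ is the backpropagated Jacobian of $h$ with respect to $u_j$ at $\bar\psi$. It depends only on $\bar\psi$ and $x$, and $\|M_j\|_{\rm op}\le\kappa$.

Embeddings are linear. The second derivatives of linear-map and mixing operations have norm at most $\kappa/\sqrt m$; for mixing, use also that the second derivatives of the entries of $\Gamma$ have norm at most $2/m$. For these three operations,
$$\|E_j\|\le\kappa\|\psi-\bar\psi\|/\sqrt m.\tag{11}$$
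For an activation with argument $z=u_i+b$,
$$E_j=(\sigma'(z)-\sigma'(\bar z))\odot\dot z,\qquad \|\dot z\|\le\kappa,\qquad \|z-\bar z\|\le\kappa\|\psi-\bar\psi\|,\tag{12}$$
where $\odot$ is the coordinatewise product. When $\bar\psi\sim\mu_s$, the coordinates of $\bar z$ are independent Gaussians of variance $s^2$ given $\bar u_i$, because the bias is not used in $\bar u_i$. Their densities are at most $1$.

**Part (c).** Take $\bar\psi\in\Omega(6)$ and $\psi=\bar\psi+\delta e_i$. Every term of (10) is at most $\kappa\delta$, except possibly those of ReLU activations. Such a term is at most $\kappa$, and it vanishes unless some coordinate of $\bar z$ lies in $[-\kappa\delta,\kappa\delta]$. This event has probability at most $\kappa m\delta$. The expectation in (c) is thus at most $\kappa m\delta\le m^2\delta$.

**Part (b).** Call $x$ *good* for $\bar\theta$ if both of the following hold:

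- $N_{\bar\theta}(x)$ and all coordinates of all the vectors $M_j^\top\bar a$ are at most $G/2$ in absolute value.
- In each ReLU activation, at most $4m^{2/3}$ coordinates of $\bar z$ lie in $[-m^{-1/3},m^{-1/3}]$.

Given $\bar\psi\in\Omega(6)$, the variables in the first condition are centered Gaussians of variance at most $\kappa$. Gaussian tails, and the Chernoff bound for the second condition, show that for each $x$,
$$\Pr[\bar\theta\in\Omega(6)\text{ and }x\text{ is not good}]\le2(km+1)e^{-G^2/\kappa}+ke^{-m^{2/3}/2}\le e^{-2G}.$$
By (3), Fubini and Markov's inequality, with probability at least $1-e^{-G}$ we have $\bar\theta\in\Omega(6)$ and the inputs that are not good have mass at most $m^{-2}$. Fix such a $\bar\theta$, and let $\|\theta-\bar\theta\|\le G^2$. Then $\theta\in\Omega$.

Suppose that $x$ is good. In a ReLU activation, a coordinate where $\sigma'$ changes either starts within $m^{-1/3}$ of zero or moves by at least $m^{-1/3}$. By (12) there are at most $\kappa G^4m^{2/3}$ such coordinates. Hence $\|\sigma'(z)-\sigma'(\bar z)\|\le\kappa G^2m^{1/3}$, and this bound also holds for smooth $\sigma$. For every activation,
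$$|\bar a\cdot M_jE_j|\le\|M_j^\top\bar a\|_\infty\|E_j\|_1\le\kappa G^3m^{1/3}.$$
For the other operations, (11) gives $|\bar a\cdot M_jE_j|\le\kappa G^2$. The changes in $a$ and in $h$ each alter $\nabla N$ by at most $\kappa G^2/\sqrt m$. Altogether,
$$\|\nabla N_\theta(x)-\nabla N_{\bar\theta}(x)\|\le\kappa G^3m^{-1/6}$$
throughout the ball. Integrating along the segment, the linearization error at $x$ is at most $\kappa G^5m^{-1/6}=\kappa m^{-1/24}\le1$.

If $x$ is not good, part (a) bounds both $|N_{\bar\theta}(x)|$ and the linearization error by $m$. These inputs add at most $1$ to each of the two $L^2$ norms. Therefore $\bar\theta$ is regular. ∎

## B Proof of Corollary 1

**Part 1.** Since $\varphi$ is even, the law of the junk flow is invariant under $a\mapsto-a$. Hence $\mathbb E\langle y,\vartheta(\mathrm{NN}_{\tilde\theta_T})\rangle=0$, and $g(n)$ is at most twice the bound of Theorem 2. By (7),
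$$\mathbb E\min(1,\|A(\tilde\psi_T)\|)\le\sqrt{2mI_*}+2Te^{-G},$$
and Theorem 2 transfers this bound to $\psi_T$.

**Part 2.** Write $I=I(1)$. The bound on $g(n)$ just given shows that weak learning forces $I$ to be noticeable.

Conversely, suppose that $I$ is noticeable. Take $T=1$, $\alpha=1/m$ and matched decay. Let $P$ now be the free kernel on all of $\theta$, and put $\gamma'=\gamma/(1-\lambda)$. Then
$$\mathbb E\,H(\theta_1)=\mathbb E\,(PH)\big(\theta_0-\gamma'\nabla L(\theta_0)\big).$$
By Gaussian integration by parts and (9), the Hessian of $PH$ at $\theta$ has norm at most $\tau^{-2}(m(1+\|\theta\|))^{O_d(1)}$. Also $\mathbb E\,PH(\theta_0)=0$. So there is $c=O_d(1)$ such that $\mathbb E\|\nabla H(\theta_0)\|^2\le m^c$ and, for $\gamma\le1$,
$$\mathbb E\,H(\theta_1)\ge-\gamma'\,\mathbb E[\nabla PH(\theta_0)\cdot\nabla L(\theta_0)]-\gamma^2m^c/\tau^2 .$$

Write $L=L_0-\alpha H$. The function $L_0$ is even in $a$ and $PH$ is odd in $a$, so $L_0$ contributes zero. Let $H_j$, $j\ge1$, be the component of $H$ of Hermite degree $j$. Then $\sum_j\|H_j\|_2^2=I$ and $\sum_jj\|H_j\|_2^2\le m^c$. Therefore
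$$\mathbb E[\nabla PH\cdot\nabla H]=\sum_{j\ge1}j(1-\lambda)^j\|H_j\|_2^2\ge\sum_{j\ge1}(1-\lambda j)\|H_j\|_2^2\ge I-\lambda m^c .$$

Choose $\lambda=I/(2m^c)$ and $\gamma=I\tau^2/(4m^{c+1})$. This is a polynomial run, and
$$\mathbb E\langle y,\mathrm{NN}_{\theta_1}\rangle=\alpha\,\mathbb E\,H(\theta_1)\ge\frac{\gamma I}{4m^2},$$
which is noticeable. If $\theta_0,\bar\theta_1\in\Omega(6)$, then $\theta_1\in\Omega$ and $|\mathrm{NN}_{\theta_1}|\le10B/\sqrt m\le1$. By (3), (9) and Cauchy–Schwarz, clipping the output to $[-1,1]$ changes the expectation negligibly. ∎

## C Proofs of Corollaries 2 and 3

### C.1 Proof of Corollary 2

By Corollary 1, it suffices to show that $I(1)$ is noticeable if and only if some $\mathcal W_\ell(f)$ is. Put $\delta=r/\sqrt n$.

Each coordinate of $h$ has the form $\mathrm{ReLU}(w\cdot\Phi(x))$, where $w\sim\mu_1$ and
$$\Phi=\big(u_1/\sqrt{nm},\dots,u_n/\sqrt{nm},1\big).$$
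Let $c_j$ be the coefficients of ReLU in the orthonormal Hermite basis. For even $j\ge2$, we have $c_j^2=((j-3)!!)^2/(2\pi j!)=\Theta(j^{-5/2})$. One convolutional channel has the following kernel on patches $z,z'\in\{\pm1\}^r$:
$$\Lambda(z,z')=2\sum_jc_j^2\Big(\frac{1+z\cdot z'/r}2\Big)^j .$$
It takes values in $[0,1]$, equals $1$ on the diagonal, and is at most $0.61$ when $z\cdot z'\le0$.

We have $\Phi(x)\cdot\Phi(x')=1+\frac1n\sum_i\hat\Lambda(x_{R_i},x'_{R_i})$, where $\hat\Lambda$ is the empirical kernel of the $m$ channels. By Bernstein's inequality, $|\hat\Lambda-\Lambda|\le0.01$ everywhere, except with probability $4^re^{-\Omega(m)}$. The exceptional event contributes negligibly to all expectations below, by Cauchy–Schwarz. Condition on convolutional weights outside it.

For independent $x,x'$, let $\Gamma$ be the $2\times2$ Gram matrix of $\Phi(x)$ and $\Phi(x')$, and let $\Gamma_*=\mathbb E\,\Gamma$. The entries of $\Gamma$ lie in $[1,3]$. Since $z\cdot z'\le0$ with probability at least $1/2$, both eigenvalues of $\Gamma_*$ exceed $0.1$. Each pixel lies in $r$ windows, so McDiarmid's inequality gives, for each fixed $p$,
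$$\mathbb E\|\Gamma-\Gamma_*\|^p=O(\delta^p).\tag{13}$$

*Upper bound on the alignment.* The kernel $\mathbb E_w[h_1(x)h_1(x')]$ is a function of $\Gamma$ that is bounded on the range of $\Gamma$ and smooth on positive definite matrices. It therefore differs from its Taylor polynomial of degree $\ell$ at $\Gamma_*$ by $O(\|\Gamma-\Gamma_*\|^{\ell+1})$.

As a function of $x$, this polynomial is a combination of characters $\chi_S$ with $S$ covered by $\ell$ windows. Split $f$ into its projection on these characters and a remainder. The remainder is orthogonal to the Taylor polynomial, so (13) gives
$$I(1)=O\big(\mathcal W_\ell(f)+\delta^{\ell+1}\big)$$
for every fixed $\ell$. If $I(1)$ is noticeable, then so is $\mathcal W_\ell(f)$ for $\ell$ large enough.

*Lower bound on the alignment.* Let $q=\|\Phi(x)\|^2$. The conditional alignment is
$$I_\Phi=\sum_jc_j^2\,\big\|\mathbb E_x\big[f\,q^{(1-j)/2}\,\Phi^{\otimes j}\big]\big\|^2 .$$
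Fix $\ell$, an integer $J\ge1$ and an even $j\ge\ell+2J$. For $0\le i\le J$, take the trace over $i$ pairs of indices of the $j$-th tensor, and set $j-\ell-2i$ further indices to the constant coordinate of $\Phi$. Each trace increases the squared norm by a factor of at most $nm+1$. Hence
$$\big\|\mathbb E_x\big[f\,q^{(1-j)/2}q^i\,\Phi^{\otimes\ell}\big]\big\|^2=O\big((nm)^JI_\Phi\big).$$
Let $\mathcal T$ be the Taylor polynomial of degree $J$ of $q^{(j-1)/2}$ at $\mathbb Eq$. It has bounded coefficients, and $q^{(1-j)/2}\mathcal T(q)=1+O(|q-\mathbb Eq|^{J+1})$. Using (13) and averaging over the convolutional weights, we get
$$\mathbb E\big\|\mathbb E_x[f\,\Phi^{\otimes\ell}]\big\|^2=O\big((nm)^JI(1)+\delta^{2J+2}\big).\tag{14}$$

On the left, keep only the entries that use channels $1,\dots,\ell$ in this order. These channels are independent, so the left side is at least
$$(nm)^{-\ell}\sum_{i_1,\dots,i_\ell}\mathbb E_{x,x'}\Big[f(x)f(x')\prod_{e=1}^\ell\Lambda(x_{R_{i_e}},x'_{R_{i_e}})\Big].\tag{15}$$
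Expand $\Lambda(z,z')=\sum_{S\subseteq[r]}\omega_S\chi_S(z)\chi_S(z')$. Every term of the series for $\Lambda$ contributes nonnegatively to every $\omega_S$. In the term of degree $2r$, choosing each element of $S$ once and the constant in all other factors gives
$$\omega_S\ge2c_{2r}^2\,4^{-r}\,\frac{(2r)!}{(2r-|S|)!\,r^{|S|}}\ge2c_{2r}^2\,4^{-r}=n^{-O(1)}.$$
Each product in (15) is therefore diagonal in the Fourier basis, with nonnegative eigenvalues. They are at least $n^{-O(\ell)}$ on the subsets of $R_{i_1}\cup\dots\cup R_{i_\ell}$. So (15) is at least $n^{-O(\ell)}\mathcal W_\ell(f)$, with an exponent independent of $J$. If $\mathcal W_\ell(f)$ is noticeable, taking $J$ large in (14) shows that $I(1)$ is noticeable. ∎

### C.2 Proof of Corollary 3

The Gaussian vectors $Wx/\sqrt n$ and $Wx'/\sqrt n$ have correlation $x\cdot x'/n$. Expanding $h$ in Hermite polynomials of the first layer gives
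$$\frac1m\,\mathbb E_{\psi\sim\mu_s}[h(\psi,x)\cdot h(\psi,x')]=\sum_j\omega_j\Big(\frac{x\cdot x'}n\Big)^j,$$
where $\omega_j\ge0$ and, by (9), $\sum_j\omega_j\le m^{O_d(1)}$ uniformly in $s\in[1/2,2]$.

Let $\bar x=\frac1n\sum_ix_i$. The kernel $(x\cdot x'/n)^j$ has eigenvalue $\mathbb E[\chi_S(x)\bar x^j]$ on $\chi_S$. This eigenvalue is at most $1$, and it vanishes for $j<|S|$. When $|S|>\ell$, it is therefore at most $\mathbb E|\bar x|^{\ell+1}=O(n^{-(\ell+1)/2})$ for every $j$. Hence
$$I_*\le m^{O_d(1)}\Big(\sum_{|S|\le\ell}\hat f(S)^2+O\big(n^{-(\ell+1)/2}\big)\Big)$$
for every fixed $\ell$. So $I_*$ is negligible, and Corollary 1 applies. ∎
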